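# The Optimal Approximation Ratio for Robustly Learning a Neuron under a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zarifis, Diakonikolas and Diakonikolas showed that a ReLU can be fitted to adversarially labeled data within a constant factor of the optimal square loss. They need only a margin condition with parameters $(\gamma,\lambda)$ and tails of order $r^{-k}$ with $k>4$, and their factor is $O(\gamma^{-2}\lambda^{-4})$. We show that the right factor is
$$\big(\gamma^{-2}\lambda^{-k/(k-2)}\big)^{k/(3k-2)}.$$
A polynomial-time algorithm attains it. Under Gap-ETH, no proper learner with running time $f(\gamma,\lambda,\epsilon)\cdot\mathrm{poly}(d)$ improves on it by more than a constant factor for small $\gamma$ and $\lambda$. Under ETH, a power of $1/\lambda$ remains necessary even if the degree of the polynomial may depend on all the parameters.

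## 1 Introduction

Let $\mathcal D$ be a distribution of labeled examples $(x,y)\in\mathbb R^d\times\mathbb R$, and let $\sigma$ be an activation, such as the ReLU $\sigma(t)=\max\{t,0\}$. The square loss of a weight vector $w$ is $\mathcal L(w)=\mathbf E[(\sigma(w\cdot x)-y)^2]$. This paper concerns the following problem, in the form studied in [WZDD23].

**Problem 1.1 (Robustly Learning a Single Neuron).** Let $\mathrm{OPT}=\min_{\|w\|\le W}\mathcal L(w)$. A *$C$-approximate proper learner* receives $\epsilon$, $W$ and independent samples from $\mathcal D$. With probability at least $2/3$, it returns $\hat w\in\mathbb R^d$ with $\mathcal L(\hat w)\le C\cdot\mathrm{OPT}+\epsilon$.

Without assumptions on the marginal, no constant $C$ can be achieved efficiently, under standard hypotheses [GKMR21, DKMR22]. Constant factors were first obtained for log-concave and similar marginals [DGKKS20, DKTZ22]. The work [WZDD23] replaced these assumptions by a polynomial tail bound and a margin condition at a single optimal vector. Its method was later carried over to distribution shift [LKDD24, CLKD26].

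The constant in [WZDD23] grows quickly as the margin condition weakens. As far as we know, this dependence has been neither improved nor bounded from below by any power of the parameters. We therefore ask:

*Which approximation ratio do a margin condition and a tail bound allow an efficient learner to achieve?*

For the ReLU, we answer this question up to a constant factor, jointly in both margin parameters and for every tail exponent $k>4$.

### 1.1 Overview of Results

**Distributional Assumptions.** Fix $\gamma,\lambda\in(0,1]$ and $k>4$.

- **Margin.** Some minimizer $w^*$ in Problem 1.1 satisfies $\mathbf E[xx^\top\mathbb 1\{w^*\cdot x\ge\gamma\|w^*\|\}]\succeq\lambda I$.
- **Concentration.** $\Pr[|u\cdot x|\ge r]\le r^{-k}$ for all unit vectors $u$ and all $r\ge1$.

These are the assumptions of [WZDD23]. Their tail bound has a leading constant, which rescaling $x$ removes. As in that work, $\sigma$ is non-decreasing and $\alpha$-Lipschitz, with $\sigma(0)=0$ and $\sigma'\ge\beta$ on $(0,\infty)$. The ReLU has $\alpha=\beta=1$. Define
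$$\Gamma=\Big(\frac{\alpha}{\beta\gamma}\Big)^2\lambda^{-k/(k-2)},\qquad C_*=\Gamma^{k/(3k-2)}.$$

**Theorem 1.2 (Main Result, Informal).** *Under these assumptions there is a polynomial-time $O(C_*)$-approximate proper learner. Conversely, assume Gap-ETH and let $\sigma$ be the ReLU. For all $k$ and $D$ there is $c>0$ such that, for all fixed $\gamma,\lambda\le c$, no proper learner running in time $O(d^D)$ is $cC_*$-approximate.*

The precise statements are Theorems 2.1 and 3.1. For the ReLU they give the following ratios.

| Tails | Guarantee of [WZDD23] | Optimal ratio |
|---|---|---|
| $r^{-k}$ | $O(\gamma^{-2}\lambda^{-4})$ | $\Theta\big(\gamma^{-2k/(3k-2)}\lambda^{-k^2/((k-2)(3k-2))}\big)$ |
| $r^{-5}$ | $O(\gamma^{-2}\lambda^{-4})$ | $\Theta(\gamma^{-10/13}\lambda^{-25/39})$ |
| sub-exponential | $O(\gamma^{-2}\lambda^{-4})$ | $\widetilde\Theta(\gamma^{-2/3}\lambda^{-1/3})$ |

In the lower bound, $\gamma,\lambda,W$ and $\epsilon$ do not depend on the dimension. It therefore applies in the constant-factor regime of [WZDD23], and it allows the running time to carry an arbitrary factor $f(\gamma,\lambda,W,\epsilon)$.

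The constant $c$ depends on $D$. We also show that letting $D$ depend on the parameters cannot remove the polynomial dependence on $1/\lambda$ (Appendix C).

**Theorem 1.3 (Arbitrary Polynomial Time).** *Assume randomized ETH. Let $\sigma$ be the ReLU, $k>4$, $\gamma=1/8$ and $W=2$. For every sufficiently small fixed $\lambda$ there is $\epsilon>0$ for which no polynomial-time proper learner is $\lambda^{-1/(60\ln k)}$-approximate.*

### 1.2 Technical Contributions

**Where the Exponent Comes From.** Take $\|w^*\|=1$. Under the tail bound, an event that carries second moment $\lambda$ can have probability as small as $\lambda^{k/(k-2)}$. The labels on it can be as small as $\gamma$. An adversary with budget $1/\Gamma$ can therefore make the margin uninformative.

Next, consider a centered feature that equals $\tau$ except with probability $p$, when it drops to about $-\tau/p$. Its ReLU fits the constant label $\tau$ with loss $p\tau^2$. A spread-out combination of many independent such features has loss of order $\tau^2$. The tail bound permits $\tau\approx p^{1-1/k}$, and setting $p\tau^2=1/\Gamma$ gives the gap $1/p=C_*$.

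**The Algorithm.** Least squares on the examples with large labels locates $w^*$ within distance $O(\sqrt{\Gamma\cdot\mathrm{OPT}})$. Inside that ball, we run stochastic gradient descent (SGD) on a convex surrogate that ignores residuals below $\sqrt{C_*\mathrm{OPT}}$.

**The Lower Bound.** We encode a clique by features of the kind just described. Two difficulties arise.

First, the learner can average about $1/p$ features without penalty, and $1/p$ is arbitrarily large compared with the clique. We therefore prove that it is hard to distinguish graphs with an $n$-clique from graphs in which all subgraphs of any prescribed constant size are sparse. We test incidences using randomly signed edge features, which keeps the tails light despite the large degrees.

Second, the margin condition must hold at an *exact* minimizer, which we cannot identify. We add examples on which the planted vector is optimal among all vectors with a positive anchor coordinate, and on which near-optimality forces the margin condition.

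### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|Z\|_j=(\mathbf E|Z|^j)^{1/j}$ for random variables, and $z_+=\max\{z,0\}$. A *sign vector* has independent uniform $\pm1$ entries. We use the following standard estimates.

**Fact 1.4.**

(a) If $\mathbf EZ=0$ and $\mathbf EZ^4\le K(\mathbf EZ^2)^2$ with $K\geq 1$, then $\Pr[Z\le0]\ge1/(4K)$.

(b) If $Y=v\cdot\zeta$ for a sign vector $\zeta$, then $\|Y\|_j\le\sqrt j\|v\|$, $\mathbf EY^4\le3\|v\|^4$, and $\Pr[Y\ge\|v\|/2]\ge3/32$.

For (a), Hölder's inequality gives $\mathbf E|Z|\ge\|Z\|_2/\sqrt K$, while $\mathbf E|Z|=2\mathbf E(-Z)_+\le2\|Z\|_2\Pr[Z\le0]^{1/2}$. Part (b) follows from the Khintchine and Paley–Zygmund inequalities.

## 2 Efficient $O(C_*)$-Approximation

**Theorem 2.1 (Main Algorithmic Result).** *Under the assumptions of Section 1.1, there is an $O(C_*)$-approximate proper learner, with an absolute implied constant. Its running time is a fixed polynomial in $d,W,\alpha,1/\epsilon,\Gamma$ and $k/(k-4)$.*

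The proof uses only that $\|w^*\|\le W$, that $\mathcal L(w^*)\le \mathrm{OPT}$, and that $w^*$ satisfies the margin condition. So we may assume $W\ge1\ge\epsilon$ and, after dividing $\sigma$ and $y$ by $\alpha$, that $\alpha=1$.

For a unit vector $u$ and an event $\mathcal E$, we have $\Pr[(u\cdot x)^2\mathbb 1_{\mathcal E}>s]\le\min\{\Pr[\mathcal E],s^{-k/2}\}$. Integrating over $s$ gives, for every $v$,
$$\mathbf E[(v\cdot x)^2\mathbb 1_{\mathcal E}]\le2\|v\|^2\Pr[\mathcal E]^{1-2/k}.\tag{1}$$
Similarly, $\mathbf E(v\cdot x)^4\le\frac{k}{k-4}\|v\|^4$.

Following [WZDD23], we clip the labels to $[-M,M]$, with $M=2W^2/\sqrt\epsilon$. Write $t^*=w^*\cdot x$. Clipping increases $|y-\sigma(t^*)|$ by at most $|t^*|\mathbb 1\{|t^*|>M\}$, whose second moment is at most $\epsilon$ by (1).

For the rest of this section, $y$ is the clipped label and $\xi=y-\sigma(t^*)$. Let $\eta$ be the least number of the form $2^i\epsilon$, $i\ge0$, with $\eta\ge\mathbf E\xi^2$. Then $\eta\le4(\mathrm{OPT}+\epsilon)$ and $\eta=O(M^2)$.

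### 2.1 Localization by Least Squares

**Lemma 2.2.** *Suppose $\|w^*\|\ge16\sqrt{\Gamma\eta}$, and let $\gamma\|w^*\|/2\le g\le\gamma\|w^*\|$. Let $S=\{y\ge\sigma(g/2)\}$, and on $S$ let $z>0$ solve $\sigma(z)=y$. Then $A=\mathbf E[xx^\top\mathbb 1_S]\succeq(\lambda/2)I$, and $\bar w=A^{-1}\mathbf E[zx\mathbb 1_S]$ satisfies $\|\bar w-w^*\|\le18\sqrt{\Gamma\eta}$.*

*Proof.* Let $\mathcal B=\{|\xi|\ge\beta g/2\}$ and $\omega=16\Gamma\eta/\|w^*\|^2\le1/16$. Markov's inequality gives $\Pr[\mathcal B]\le\omega\lambda^{k/(k-2)}$. Since $k>4$,
$$\Pr[\mathcal B]^{1-2/k}\le\lambda\sqrt\omega\le\lambda/4.$$
Every example outside $S$ with $t^*\ge g$ lies in $\mathcal B$. The margin condition and (1) thus give $A\succeq(\lambda/2)I$.

Consider an example in $S$. If $t^*\ge0$, then $|z-t^*|\le|\xi|/\beta$. If $t^*<0$, then $\xi\ge y\ge\beta z\ge\beta g/2$. In both cases,
$$|z-t^*|\le|\xi|/\beta+|t^*|\mathbb 1_{\mathcal B}.$$
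Put $v=\bar w-w^*$. By Cauchy–Schwarz and (1),
$$v^\top Av=\mathbf E[(z-t^*)(v\cdot x)\mathbb 1_S]\le\frac{\sqrt\eta}{\beta}\sqrt{v^\top Av}+2\lambda\sqrt\omega\,\|w^*\|\|v\|.$$
Since $v^\top Av\ge\lambda\|v\|^2/2$, we conclude that
$$\|v\|\le\sqrt{2\eta/(\lambda\beta^2)}+4\sqrt\omega\|w^*\|\le18\sqrt{\Gamma\eta}.\qquad\square$$

### 2.2 A Surrogate That Ignores Small Residuals

Let $\tau=\sqrt{C_*\eta}$ and $\psi(r)=\mathrm{sign}(r)(|r|-\tau)_+$. Define
$$G(w)=\mathbf E[\psi(\sigma(w\cdot x)-y)\,x],\qquad\mathrm{err}(w)=\mathbf E(\sigma(w\cdot x)-\sigma(t^*))^2.$$
The field $G$ is the gradient of the convex function $\mathbf E\int_0^{w\cdot x}\psi(\sigma(s)-y)\,ds$. Taking $\tau=0$ would give the surrogate of [AHW95, WZDD23].

**Lemma 2.3.** *If $\|w-w^*\|\le40\sqrt{\Gamma\eta}$, then $\mathrm{err}(w)\le2G(w)\cdot(w-w^*)+128\,C_*\eta$.*

*Proof.* Let $t=w\cdot x$, $a=\psi(\sigma(t)-y)$ and $a^*=\psi(-\xi)$. The map $s\mapsto\psi(\sigma(s)-y)$ is non-decreasing and 1-Lipschitz, and $|\psi(r)-r|\le\tau$. Hence
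$$(\sigma(t)-\sigma(t^*))^2\le2(a-a^*)^2+8\tau^2\le2(a-a^*)(t-t^*)+8\tau^2.$$
We have $|a^*|\le|\xi|\mathbb 1\{|\xi|>\tau\}$ and $\Pr[|\xi|>\tau]\le1/C_*$. By Cauchy–Schwarz, (1), and the identity $\sqrt\Gamma=C_*^{3/2-1/k}$,
$$|\mathbf E[a^*(t-t^*)]|\le\sqrt{2\eta}\,\|w-w^*\|\,C_*^{-1/2+1/k}\le60\,C_*\eta.$$
Taking expectations in the first display completes the proof. $\square$

*Proof of Theorem 2.1.* The algorithm tries each possible value of $\eta$ and each power of two $g\in[\gamma\sqrt\epsilon,\gamma W]$. For each choice it proceeds as follows.

1. It forms two centers: $0$, and the empirical version of $\bar w$ projected onto $\{\|w\|\le W\}$.
2. Around each center, it runs $T$ steps of projected SGD in the ball of radius $20\sqrt{\Gamma\eta}$. It uses step size $T^{-1/2}$ and stochastic gradients $\psi(\sigma(w\cdot x)-y)x$.
3. It keeps a uniformly random iterate of each run.

It returns the candidate of least empirical loss on a fresh sample.

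There are polylogarithmically many candidates. All empirical averages and stochastic gradients have polynomially bounded second moments, by the clipping and the fourth-moment bound. By Chebyshev's inequality, polynomially many samples give the following with probability $0.9$. Every candidate's loss is estimated within $\epsilon$, and, when Lemma 2.2 applies, $\bar w$ is estimated within $\sqrt\epsilon$ for the correct choice of $g$. In that event, one of the balls for the correct $\eta$ contains $w^*$.

For the iterates $w_i$ in this ball, expanding $\|w_{i+1}-w^*\|^2$ and summing over $i$ gives
$$\frac1T\sum_{i\le T}\mathbf E[G(w_i)\cdot(w_i-w^*)]\le\frac{1600\,\Gamma\eta+V}{2\sqrt T},$$
where $V$ bounds the second moment of the stochastic gradients. The right side is at most $\epsilon$ for polynomially large $T$. By Lemma 2.3 and Markov's inequality, with probability $0.9$ the retained iterate has $\mathrm{err}=O(C_*\eta)$.

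For both the clipped and the original labels, the square root of the loss of any $w$ differs from $\sqrt{\mathrm{err}(w)}$ by $O(\sqrt{\mathrm{OPT}+\epsilon})$. The output therefore has loss $O(C_*)(\mathrm{OPT}+\epsilon)$. Rescaling $\epsilon$ finishes the proof. $\square$

## 3 The Matching Lower Bound

We use randomized Gap-ETH [CCK+17, Conjecture 2.5] in its bounded-occurrence form, which follows by the linear-size reduction of [PY91].

**Gap-ETH.** There are constants $\delta_0,\eta_0,\Delta>0$ with the following property. Consider 3-CNF formulas on $m$ variables in which each variable occurs in at most $\Delta$ clauses. No bounded-error algorithm running in time $O(2^{\delta_0m})$ distinguishes satisfiable formulas (YES) from those in which every assignment falsifies at least $\eta_0m$ clauses (NO).

**Theorem 3.1 (Main Hardness Result).** *Assume Gap-ETH, let $\sigma$ be the ReLU, and let $W=1$. For every $k>4$ and $D\ge2$ there is $c\ge D^{-O_k(1)}$ with the following property. For all fixed $\gamma,\lambda\in(0,c]$ there is $\epsilon>0$ such that no proper learner running in time $O(d^D)$ is $cC_*$-approximate on all distributions satisfying the assumptions of Section 1.1.*

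### 3.1 Cliques versus Locally Sparse Graphs

In the next lemma, the degree bound $t$ is independent of $n$ and $r$, and $r$ may be far larger than $n$.

**Lemma 3.2.** *For every $\theta\in(0,1/2]$ there is a positive integer $t=O(\theta^{-6})$ such that the following holds for all fixed $n\ge10$ and $r$. A randomized algorithm maps a formula as above to an $n$-partite graph with $N=O(2^{\theta m})$ vertices, in time $N^2\mathrm{poly}(m)$. For large $m$, with probability at least $0.99$:*

- *in the YES case, the graph has an $n$-clique;*
- *in the NO case, no subgraph on at most $r$ vertices has minimum degree greater than $t$.*

*Proof.* Call a set of literals *valid* if it contains neither a complementary pair nor the negations of all the literals of a clause. Let $\ell=\lceil\theta m\rceil$. Each part has $n2^\ell$ vertices, and each vertex receives $\ell$ independent uniform literals. Two vertices in different parts are adjacent if the union of their literals is valid.

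In the YES case, a vertex agrees with a fixed satisfying assignment with probability $2^{-\ell}$. Except with probability $ne^{-n}$, every part has such a vertex, and these form a clique. We turn to the NO case.

**Claim 3.3.** *There is $a=\Theta(\theta^3)$, $a\le1$, such that the following holds for large $m$. For every set $U$ of at most $m$ literals, a random vertex is valid and contained in $U$ with probability at most $2^{-\ell-am}$.*

*Proof.* We may assume $|U|=m$. Then the number $j$ of variables with both literals in $U$ equals the number with neither.

We first find $\eta_0m/(6\Delta)$ disjoint invalid subsets of $U$, each of size at most 3. If $j\ge\eta_0m/(4\Delta)$, take complementary pairs. Otherwise, extend the assignment that $U$ gives to the other $m-2j$ variables. At least $\eta_0m-2j\Delta\ge\eta_0m/2$ falsified clauses use only these variables. Greedily choose variable-disjoint ones, and take the negations of their literals.

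A vertex lies in $U$ with probability $2^{-\ell}$, and conditionally its literals are uniform in $U$. Let $P(i)$ be the probability that $i$ uniform draws from $U$ include none of the chosen subsets. This is non-increasing in $i$. With $I\sim\mathrm{Poisson}(\ell/2)$ draws, the literals appear independently, each with probability at least $\theta/4$. Since $\Pr[I\le\ell]\ge1/2$,
$$P(\ell)\le2\,\mathbf EP(I)\le2\big(1-(\theta/4)^3\big)^{\eta_0m/(6\Delta)}.\qquad\square$$

Set $s=\lceil6/a\rceil$ and $t=\lceil8s/a\rceil$. For large $m$ we have $N\le2^{\ell+am/2}$. Let $\mathcal G$ be the event that every $s$ valid vertices together contain more than $m$ literals. A union bound over $U$ shows that $\mathcal G$ fails with probability at most $4^m(N2^{-\ell-am})^s\le2^{-m}$.

Consider a graph on $h\le r$ vertices with minimum degree greater than $t$. Given an ordering, call a vertex *late* if it has at least $s$ earlier neighbors. In a random ordering, each vertex is late with probability at least $1-s/t$. So some ordering has at least $(1-s/t)h$ late vertices.

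Fix such an ordered graph and a placement of it on $h$ of our $N$ vertices. Suppose all its edges are present and $\mathcal G$ holds. Then all its vertices are valid, and for each late vertex $v$:

1. the earlier neighbors of $v$ together contain more than $m$ literals;
2. $v$ is valid and avoids the negations of these literals.

Expose the vertices in order. Condition 1 is determined before $v$ is exposed. When it holds, condition 2 has conditional probability at most $2^{-\ell-am}$ by Claim 3.3. Both conditions thus hold for all late vertices with probability at most
$$2^{-(\ell+am)(1-s/t)h}\le2^{-(\ell+3am/4)h}.$$
Summing over $h\le r$, over at most $2^{h^2}$ ordered graphs, and over at most $N^h$ placements gives $o(1)$. $\square$

### 3.2 The Hard Distribution

Let $n=10^4t$, and consider a graph with parts $V_1,\dots,V_n$. Let $E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$. Our examples have an anchor coordinate $0$, one coordinate per vertex, and one coordinate per edge. We call the sets $V_i$ and $E_{ij}$ *blocks*. There are $b<n^2$ of them.

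We work with $W=n$. Dividing the labels by $n$ gives an equivalent instance with $W=1$.

Let $\kappa=\kappa(k)$ be a small constant, and set
$$p=\frac1{\lceil C_*\rceil},\qquad\rho=\frac p{n^2},\qquad\tau=\kappa\rho^{1-1/k},$$
$$g=2n\gamma,\qquad\pi=\Big(\frac{8n^2\lambda}{\kappa^2}\Big)^{k/(k-2)},\qquad R=\kappa\pi^{-1/k}.$$
These are constants, and the argument is unchanged if they are rounded up to nearby rationals. We take $\gamma\le\kappa/(2n)$ and $\lambda\le\kappa^2/(128n^2)$, so that $g\le\kappa\le R$ and $\pi\le1/16$. Using $\Gamma=C_*^{3-2/k}$, we have
$$\pi R^2=8n^2\lambda,\qquad p\tau^2\le\frac1\Gamma,\qquad\tau^2\ge\frac{\kappa^2C_*}{4n^4\Gamma},\qquad\frac{32n^4}\Gamma\le\pi g^2\le\frac{256n^6}{\kappa^4\Gamma}.\tag{2}$$

The distribution $\mathcal D$ is a mixture of four tests. Unspecified coordinates are zero, and all random choices are independent.

- **Anchor** (probability $1/2-\pi$). Set $x_0=1$ and $y=1$.
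- **Covering** (probability $1/4$). Choose a uniform pair $\{i,j\}$. For $e\in E_{ij}$, draw $B_e\sim\mathrm{Bernoulli}(p)$ and set $x_e=\tau(1-B_e/p)$. Set $y=\tau$.
- **Incidence** (probability $1/4$). Choose a uniform ordered pair $(i,j)$ with $i\ne j$, and a sign vector $\zeta$. For $v\in V_i$, draw $B_v\sim\mathrm{Bernoulli}(\rho)$ and set $x_v=\tau(1-B_v/\rho)$. For $e\in E_{ij}$ with endpoint $v\in V_i$, set $x_e=\tau B_v\zeta_e/\rho$. Set $x_0=-\tau$ and $y=0$.
- **Margin** (probability $\pi$). Choose a uniform block $I$ and a sign vector $\zeta$. Set $x_I=R\zeta$, $x_0=g-R$ and $y=g$.

**Lemma 3.4 (Concentration).** *If $\kappa$ is small enough, then $\mathbf E|u\cdot x|^k\le1$ for every unit vector $u$.*

*Proof.* The anchor test contributes at most $1/2$. The margin test contributes at most $\pi R^k(1+\sqrt k)^k=O_k(\kappa^k)$.

In incidence test $(i,j)$, every vector $u$ satisfies
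$$\frac{u\cdot x}\tau=-u_0+\sum_{v\in V_i}X_v,\qquad X_v=u_v+\frac{B_v}\rho(Y_v-u_v),\qquad Y_v=\sum_{e\in E_{ij},\,e\ni v}\zeta_eu_e.\tag{3}$$
The $X_v$ are independent and centered. Let $s_v^2=u_v^2+\mathbf EY_v^2$, so that $\sum_vs_v^2\le1$ when $u$ is a unit vector. Fact 1.4(b) gives $\|X_v\|_q=O_k(\rho^{-1+1/q}s_v)$ for $q\in\{2,k\}$. By Rosenthal's inequality,
$$\Big\|\sum_vX_v\Big\|_k\le O_k(1)\Big[\Big(\sum_v\|X_v\|_2^2\Big)^{1/2}+\Big(\sum_v\|X_v\|_k^k\Big)^{1/k}\Big]=O_k(\rho^{-1+1/k}).$$
Thus $\|u\cdot x\|_k=O_k(\kappa)$ in this test. The same argument applies to the covering test, since $p\ge\rho$. $\square$

By Markov's inequality, $\mathcal D$ satisfies the concentration assumption.

### 3.3 A Clique Gives Small Loss and a Margin

**Lemma 3.5.** *If the graph has an $n$-clique, then $\mathrm{OPT}\le\pi g^2$, and every minimizer $w^*$ satisfies the margin condition.*

*Proof.* Let $w^\circ$ be the indicator vector of the anchor and of the vertices and edges of the clique. It has one nonzero entry in each block, so $\|w^\circ\|\le n$.

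Its loss is $0$ on the anchor test and $p\tau^2$ on the covering test. On the incidence test, $w^\circ\cdot x=\tau B_v(\zeta_e-1)/\rho\le0$, so the loss is $0$. On the margin test, $w^\circ\cdot x$ is equally likely to be $g$ or $g-2R<0$, so the loss is $g^2/2$. Hence
$$\mathcal L(w^*)\le p\tau^2/4+\pi g^2/2\le\pi g^2\le1/16.\tag{4}$$
The anchor test now forces $w^*_0\ge1/2$.

Fix a block $I$ in the margin test. Since $w_0^*x_0\le0$, at most one of $\zeta$ and $-\zeta$ gives $w^*\cdot x>0$. So $w^*\cdot x\le0$ with probability at least $1/2$. Let $\mathcal E_I=\{\zeta:w^*\cdot x\ge g/2\}$ and $q_I=\Pr[\mathcal E_I]\le1/2$. The loss on this block is at least
$$g^2/2+(g^2/4)(1/2-q_I).$$
Averaging over the blocks and comparing with the first inequality in (4), we get, for every $I$,
$$1/2-q_I\le b\,p\tau^2/(\pi g^2)\le1/24.$$

The sets $\mathcal E_I$ and $-\mathcal E_I$ are disjoint, and their union misses probability at most $1/12$. By Cauchy–Schwarz and Fact 1.4(b), the missing part carries at most half of $\mathbf E(v\cdot\zeta)^2$, for any $v$. By symmetry, $\mathbf E[(v\cdot\zeta)^2\mathbb 1_{\mathcal E_I}]\ge\|v\|^2/4$.

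On the margin test, $(u\cdot x)^2\ge R^2(u_I\cdot\zeta)^2/2-R^2u_0^2$. The anchor example also has $w^*\cdot x\ge g/2$. Therefore
$$\mathbf E[(u\cdot x)^2\mathbb 1\{w^*\cdot x\ge g/2\}]\ge\Big(\frac14-\pi R^2\Big)u_0^2+\frac{\pi R^2}{8b}\sum_I\|u_I\|^2\ge\lambda\|u\|^2.$$
Finally, $g/2=n\gamma\ge\gamma\|w^*\|$. $\square$

### 3.4 Small Loss Gives a Dense Subgraph

For $w\in\mathbb R^d$, take from each $E_{ij}$ the $7/p$ edges with largest $|w_e|$, or all its edges if there are fewer. Let $H(w)$ be the graph formed by these edges. It has at most $7n^2/p$ vertices. We call $|w_e|$ the *weight* of $e$, and call $e$ *heavy* if its weight is at least $p/100$.

**Lemma 3.6.** *If $\mathcal L(w)\le\tau^2/(800n^2)$, then $H(w)$ has a subgraph of minimum degree greater than $t$. No bound on $\|w\|$ is needed.*

*Proof.* The hypothesis implies $w_0\le2$. It also implies that the conditional loss on each individual covering or incidence test is at most $\tau^2/200$.

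**Claim 3.7.** *For each pair $\{i,j\}$, the heavy edges of $H(w)$ in $E_{ij}$ have total weight at least $1/16$.*

*Proof.* Suppose not. Any $7/p$ heavy edges have total weight at least $0.07$, so all heavy edges of $E_{ij}$ lie in $H(w)$.

In the covering test, write $w\cdot x/\tau=Z'+Z''$, where $Z''$ is the contribution of the heavy edges. Then $\mathbf E|Z''|\le1/8$, so $\Pr[Z''\le1/4]\ge1/2$.

The variable $Z'$ is a sum of independent centered terms, each bounded by $1/100$. Let $s^2$ be its variance. If $s\le1/100$, Chebyshev's inequality gives $\Pr[Z'\le1/4]\ge1/2$. Otherwise $\mathbf EZ'^4\le3s^4+10^{-4}s^2\le4s^4$, and Fact 1.4(a) gives $\Pr[Z'\le0]\ge1/16$.

By independence, $w\cdot x\le\tau/2$ with probability at least $1/32$. The loss on this test is then at least $\tau^2/128$, a contradiction. $\square$

Let $A_i$ be the set of vertices of $H(w)$ in $V_i$. Note that $\rho|A_i|\le7/n\le1/2$.

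**Claim 3.8.** *For every $i$, we have $\sum_{v\in A_i}|w_v|\le18$. Moreover, for $j\neq i$, the heavy edges $e\in E_{ij}$ of $H(w)$ whose endpoint $v\in V_i$ has $|w_v|<|w_e|/8$ have total weight at most $1/64$.*

*Proof.* Use (3) with $u=w$, and let $S=\sum_{v\in A_i}X_v$. The omitted terms are centered and independent of $S$, so Jensen's inequality gives $\mathbf E(S-w_0)_+^2\le1$. Hence $\mathbf ES_+^2\le9$ and $\mathbf E|S|=2\mathbf ES_+\le6$.

Let $s=\sum_{v\in A_i}w_v$. With probability at least $1/2$, all $B_v$ with $v\in A_i$ vanish, and then $S=s$. Thus $|s|\le12$.

Let $\mathcal F_v$ be the event that $v$ is the only vertex of $A_i$ with $B_v=1$. These events are disjoint and independent of $\zeta$, and each has probability at least $\rho/2$. On $\mathcal F_v$ we have $S=s+(Y_v-w_v)/\rho$. Since $\mathbf EY_v=0$,
$$6\ge\sum_{v\in A_i}\frac\rho2\Big(\frac{|w_v|}\rho-12\Big),$$
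which gives the first statement.

For the second, let $O\subseteq A_i$ be the set of endpoints of the edges in question, and let $\nu_v^2=\mathbf EY_v^2$. For $v\in O$ we have $|w_v|\le\nu_v/8$ and $12\rho\le p/800\le\nu_v/8$. So $S\ge\nu_v/(4\rho)$ on $\mathcal F_v\cap\{Y_v\ge\nu_v/2\}$. By Fact 1.4(b),
$$9\ge\sum_{v\in O}\frac\rho2\cdot\frac3{32}\cdot\frac{\nu_v^2}{16\rho^2},\qquad\text{so}\qquad\sum_{v\in O}\nu_v^2\le3072\rho.$$
A heavy edge has $|w_e|\le100w_e^2/p$. The edges in question therefore have total weight at most $307200/n^2\le1/64$. $\square$

Call an edge $e=\{u,v\}$ of $H(w)$ *supported* if $|w_e|\le8\min\{|w_u|,|w_v|\}$. By the two claims, the supported edges in each $E_{ij}$ have total weight at least $1/32$.

Suppose every subgraph of $H(w)$ has a vertex of degree at most $t$. Delete such vertices one at a time, and charge each supported edge to its first deleted endpoint. A vertex $v$ is charged at most $8t|w_v|$, so
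$$\frac{n(n-1)}{64}\le8t\cdot18n.$$
This gives $n-1\le9216t$, contradicting $n=10^4t$. $\square$

*Proof of Theorem 3.1.* We may assume $\delta_0\le1$. Apply Lemma 3.2 with $\theta=\delta_0/(2D+5)$, $n=10^4t=O(D^6)$ and $r=7n^2/p$. Set
$$c=\frac{\kappa^6}{2\cdot10^6\,n^{12}},\qquad\epsilon=\frac{\tau^2}{1600n^2}.$$
Suppose the learner exists. Run it on samples from $\mathcal D$, and reject if it exceeds its time bound. Accept if $H(\hat w)$ has a subgraph of minimum degree greater than $t$. Since $d=O(N^2)$, the whole procedure takes time $O(N^{2D+4})=O(2^{\delta_0m})$.

In the NO case, we accept with probability at most $0.01$. In the YES case, the graph has a clique with probability at least $0.99$. Lemmas 3.4 and 3.5 then show that $\mathcal D$ satisfies both assumptions, and (2) gives $cC_*\mathrm{OPT}\le\epsilon$. With probability at least $2/3$, the learner achieves loss at most $2\epsilon$, and we accept by Lemma 3.6. Repeating the procedure twice contradicts Gap-ETH. $\square$

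## 4 Conclusion

Assuming Gap-ETH, the best ratio for properly learning a ReLU under the assumptions of [WZDD23] is $\Theta(C_*)$ for small $\gamma$ and $\lambda$, among learners whose exponent of $d$ is fixed. Three questions remain open. Our lower bounds do not cover improper learners. They do not settle the dependence on $\alpha/\beta$. Finally, when the exponent of $d$ may depend on $\lambda$, there is a gap between the powers of $1/\lambda$ in Theorems 1.3 and 2.1.

## Appendix

**Organization.** Appendix A discusses the closest earlier work and the ideas we borrow. Appendix B treats sub-exponential tails. Appendix C proves Theorem 1.3.

## A Additional Comparison to Prior Work

**Comparison with [WZDD23].** Their ratio is $O(\alpha^2\beta^{-2}\gamma^{-2}\lambda^{-4})$, and Theorem 2.1 lowers every exponent in it. Their algorithm has a near-linear sample bound in $d$ and, for light tails, a polylogarithmic one in $1/\epsilon$. We claim only polynomial complexity.

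**Comparison with [GKK19, DGKKS20].** The algorithm of [GKK19] thresholds the labels and calls a halfspace learner, obtaining error $O(\mathrm{OPT}^{2/3})$ under log-concave marginals. Our choice of $\tau$ balances two errors in a similar way, and $\psi$ comes from the insensitive losses of support vector regression [Vap95]. The approximation scheme of [DGKKS20] is improper and assumes sub-Gaussian densities, so it is consistent with our lower bounds.

**Comparison with [GKMR21, DKMR22, DKM19].** The first two works prove hardness for a single neuron without the margin condition. The anchor coordinate and a reduction from dense subgraphs both appear in [GKMR21]. The work [DKM19] studies the approximation ratio of proper learners for large-margin halfspaces on the unit ball. There, a constant margin allows ratio $1.01$ in time $f(\gamma)\cdot\mathrm{poly}(d/\epsilon)$. Theorem 3.1 shows that the margin condition of [WZDD23] permits nothing of this kind.

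**Comparison with [Man17, CCK+17].** The graph in Lemma 3.2 is a version of the partial-assignment graph of [Man17], subsampled as in [CCK+17]. Claim 3.3 follows the birthday argument of [Man17]. Those works exclude bicliques, which still allows the average degree of a subgraph to grow with its size. Our exposure argument gives a degree bound independent of $r$, which the tight ratio requires. The last step of Lemma 3.6 is the duality bound for the densest-subgraph linear program of [Cha00].

## B Sub-Exponential Distributions

**Corollary B.1.** *Let $\sigma$ be the ReLU, and replace the tail bound $r^{-k}$ by $2e^{-r}$. Then the ratio $O\big((\gamma^2\lambda)^{-1/3}\log^{4/3}(2/(\gamma\lambda))\big)$ is achievable in polynomial time, and Theorem 3.1 holds with $C_*=(\gamma^2\lambda)^{-1/3}$.*

*Proof.* The vector $x/(2k)$ has tails $r^{-k}$ and margin parameters $\gamma/(2k)$ and $\lambda/(4k^2)$. Apply Theorem 2.1 with $k=5+\ln(1/(\gamma\lambda))$.

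For the lower bound, use Section 3 with $k=\infty$, so that $\tau=\kappa\rho$ and $R=\kappa$. Only Lemma 3.4 changes. Outside the anchor test, Hoeffding's inequality shows that $u\cdot x$ has sub-Gaussian norm $O(\kappa)$. For the edge coordinates in the incidence test, apply it conditionally on the $B_v$. The anchor test has probability at most $1/2$ and satisfies $|u\cdot x|\le1$. The tail bound follows for small $\kappa$. $\square$

## C Extension to Arbitrary Polynomial Time

We reduce from the best separable state problem, whose link to moments of linear forms was developed in [BBH+12]. We use two published results.

**Fact C.1 ([HM13, Lemmas 6–7 and Section 4]).** Assume randomized ETH and fix $\delta\in(0,1)$. Given a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^N\otimes\mathbb C^N$, no randomized polynomial-time algorithm decides whether $\max_{\|a\|=\|b\|=1}\langle a\otimes b,M(a\otimes b)\rangle$ equals $1$ (YES) or is at most $\delta$ (NO).

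Let $z$ be a standard Gaussian vector in a Euclidean space $H$, and let $\mathbf h_j(z)$ be its normalized Hermite tensor of order $j$. For symmetric $T\in H^{\otimes j}$, the variable $Z_j(T)=\langle T,\mathbf h_j(z)\rangle$ is centered with variance $\|T\|^2$. Different orders are orthogonal. For a unit vector $u$, we have $Z_j(u^{\otimes j})=h_j(u\cdot z)$, where $h_j$ is the normalized Hermite polynomial. Let $\|T\|_{\rm cut}$ be the largest operator norm of $T$ viewed as a matrix in $H^{\otimes i}\otimes H^{\otimes(j-i)}$, over $0<i<j$.

**Fact C.2 (from the fourth-moment formula of [NP05]).** $\mathbf EZ_j(T)^4\le3\|T\|^4+O_j(\|T\|^2\|T\|_{\rm cut}^2)$.

**Lemma C.3.** *Let $H$ be the real space of Hermitian operators on $\mathbb C^N\otimes\mathbb C^N$, with the Hilbert–Schmidt inner product. For fixed $j\ge2$, one can compute from $M$ a self-adjoint contraction $\Psi_j$ of $H^{\otimes j}$ whose range consists of symmetric tensors, with the following properties. In the YES case, some unit $u\in H$, independent of $j$, has $\Psi_ju^{\otimes j}=u^{\otimes j}$. In the NO case, $\|\Psi_jw\|_{\rm cut}\le3\sqrt\delta\|w\|$ for all $w$.*

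*Proof.* Identify $H\otimes H$ with the Hermitian operators on $(\mathbb C^N)^{\otimes4}$. Define $0\preceq Q\preceq I$ on this space by $\langle X,QX\rangle=\mathrm{Tr}(M_{14}X^2)$, where $M_{14}$ acts as $M$ on factors 1 and 4.

In the YES case, $Q$ fixes $u\otimes u$ for $u=aa^*\otimes bb^*$. In the NO case, $\langle v\otimes v',Q(v\otimes v')\rangle\le\delta$ for all unit $v,v'\in H$, because partial traces of $v^2$ and $v'^2$ are density matrices.

Let $P$ be the symmetrizer, $\Phi=P(Q\otimes I)P$, and $\Psi_j=\Phi^L$, where $(1-\delta)^L\le\delta$. The YES statement follows.

For the NO statement, let $\|w\|=1$ and write $\Psi_jw=T_1+T_2$, where $T_1$ is the component on eigenvalues of $\Phi$ that are at least $1-\delta$. Then $\|T_2\|\le\delta$. Let $Q'$ act as $Q$ on factors $i$ and $i+1$. Since $T_1$ is symmetric,
$$\|(I-Q')T_1\|^2\le\langle T_1,(I-\Phi)T_1\rangle\le\delta.$$
Take unit tensors $A\in H^{\otimes i}$ and $B\in H^{\otimes(j-i)}$. Expanding in a basis of the other factors gives $\|Q'(A\otimes B)\|^2\le\langle A\otimes B,Q'(A\otimes B)\rangle\le\delta$. Hence $|\langle\Psi_jw,A\otimes B\rangle|\le2\sqrt\delta+\delta$. $\square$

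*Proof of Theorem 1.3.* Set
$$J=\Big\lceil\frac{\ln(1/\lambda)}{\ln k+3/16}\Big\rceil,\qquad s^2=J/6,\qquad\tau=k^{-J/2}e^{-J/12}.$$
Then $\lambda/(2k)\le\tau^2e^{-J/48}\le\lambda$. The distribution on $\mathbb R\oplus\bigoplus_{j=2}^JH^{\otimes j}$ is an equal mixture of two tests:

1. $x=\big(0,\,k^{-J/2}(\Psi_j\mathbf h_j(z))_{j=2}^J\big)$ and $y=\tau$.
2. $x=(1/2,\,2\sqrt\lambda\,\zeta)$ for a sign vector $\zeta$, and $y=1/2$.

For a unit vector $v$, Gaussian hypercontractivity gives $\|v\cdot x\|_k\le(1-1/k)^{J/2}$ in test 1. In test 2, $\|v\cdot x\|_k\le1/2+2\sqrt{k\lambda}<1$. So the concentration assumption holds.

**The YES case.** Let $G=u\cdot z$ and
$$\Lambda=e^{-s^2/2}\cosh(sG)=\sum_{j\text{ even}}\frac{s^j}{\sqrt{j!}}h_j(G).$$
Let $F$ be the truncation of $1-\Lambda$ to degree $J$. Then $\|F\|_2^2\le e^{J/6}$ and $\|F-(1-\Lambda)\|_2^2\le\sum_{j>J}(e/6)^j\le2^{-J}$. Also,
$$\mathbf E(\sigma(1-\Lambda)-1)^2=\mathbf E\min\{1,\Lambda\}^2\le\mathbf E\sqrt\Lambda\le\sqrt2\,e^{-s^2/8}.$$
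Hence $\mathbf E(\sigma(F)-1)^2\le5e^{-J/48}$.

Take $w=(1,w')$ with $w'_j=-e^{-J/12}s^ju^{\otimes j}/\sqrt{j!}$ for even $j$, and $w_j'=0$ for odd $j$. Then $\|w'\|\le1$, and $w\cdot x=\tau F$ in test 1. Its losses on the two tests are at most $5\lambda$ and $4\lambda$, so $\mathrm{OPT}<5\lambda$.

Any minimizer $w^*$ therefore has $\Pr[w^*\cdot x<1/4]\le160\lambda$ in test 2. In that test, every unit $v$ has $\mathbf E(v\cdot x)^2\ge4\lambda$ and $\mathbf E(v\cdot x)^4\le3(\mathbf E(v\cdot x)^2)^2$. By Cauchy–Schwarz, for small $\lambda$ the event $\{w^*\cdot x\ge1/4\}$ carries at least half of this second moment. Since test 2 has probability $1/2$ and $\gamma\|w^*\|\le1/4$, the margin condition holds.

**The NO case.** First, in either case, any $w=(w_0,w')$ with $\|w'\|>\lambda^{-1/2}$ has $\mathcal L(w)\ge3/256$. Indeed, by Fact 1.4(b) and symmetry, $|w\cdot x-1/2|\ge1$ with probability at least $3/32$ in test 2.

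Now let $\|w'\|\le\lambda^{-1/2}$. In test 1, $w\cdot x=\tau Z$, where $Z=\sum_jZ_j(e^{J/12}\Psi_jw'_j)$. By Lemma C.3, Fact C.2 and the triangle inequality,
$$\|Z\|_4\le3^{1/4}\sqrt J\,\|Z\|_2+O_{k,\lambda}(\delta^{1/4}).$$
Choose $\delta$ so that the last term is at most $1/4$. If $\|Z\|_2\le1/2$, the loss on test 1 is at least $\tau^2/4$. Otherwise $\|Z\|_4\le2\sqrt J\|Z\|_2$, and Fact 1.4(a) gives $\Pr[Z\le0]\ge1/(64J^2)$. Either way, the loss on test 1 is at least $\tau^2/(64J^2)$.

**The decision.** We have $\tau^2/\lambda\ge\lambda^{-1/(48\ln k+9)}/(2k)$ and $48\ln k+9<60\ln k$. Put $\epsilon=\tau^2/(1000J^2)$. For small $\lambda$, a $\lambda^{-1/(60\ln k)}$-approximate learner achieves loss at most $2\epsilon$ in the YES case. Its output then has $\|\hat w'\|\le\lambda^{-1/2}$ and loss at most $4\epsilon$ on test 1. Checking this norm and estimating this loss by sampling distinguishes the two cases, which contradicts Fact C.1.

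Finite precision does not affect the argument. Test 1 can be sampled in polynomial time to within any fixed error in $L^k$. Our bounds for that test concern vectors of bounded norm and have constant slack. In test 2, $2\sqrt\lambda$ may be rounded up to a nearby rational. $\square$
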